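\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Iu}{\mathcal{I}^{u}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\dist}{dist}

\title{\bf Regional transient frequency control with size-independent near-optimality for linearized power networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the cost that is lost when frequency limits are enforced with regional information only. We consider linearized power networks with uniformly bounded parameters and polynomial volume growth, in which every bus is within a bounded distance of an actuator. Injections are bounded and accurately forecast, and control costs are convex and Lipschitz. The benchmark is any centralized input that knows the whole future, keeps a margin $\delta$ from the frequency limits, and keeps inputs, flows and frequencies within fixed bounds. We design a double-layered regional controller that enforces the frequency limits and exceeds the cost of the benchmark by at most $\epsilon$ per unit of energy that the benchmark exchanges. Its horizon is of order $(\epsilon\delta)^{-2-\gamma}$, for any fixed $\gamma>0$, and its radius is of the order of the horizon squared. Neither depends on the size of the network or on the duration of the disturbance. Conversely, for small fixed $\epsilon$, any controller with this guarantee needs a horizon of order $\delta^{-2}$ and a radius of order $\delta^{-1}$ on a path network. The exponent of $\delta$ in the horizon is therefore optimal, and logarithmic radii do not suffice.
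\end{abstract}

\section{Introduction}

Holding bus frequencies within limits during a contingency consumes reserves, and the amount depends on how the actuators share the work. An operator who saw the entire network and the entire future would find the cheapest safe input by solving a convex program. An actual controller sees one region and a finite forecast. It is not evident that a region of fixed size can compete. An imbalance eventually moves the frequency at every bus, inter-area modes become slower as the network grows, and a decision that looks cheap locally may build up flows that must be paid for much later. We show that regions and forecasts of fixed size nevertheless suffice, and we estimate how large they must be.

\emph{Literature review:} Zhang and Cort\'es enforce transient frequency limits by local feedback in~\cite{ZC1}. In~\cite{ZC2}, our starting point, they add a model predictive control (MPC) layer in which each region plans with its tie-line flows frozen. The sequel~\cite{ZC3} treats nonlinear dynamics and replaces the partition by a distributed solver. These two papers prove safety and stability and demonstrate savings by simulation, but do not bound the gap to the least possible cost. Recent local safety filters~\cite{DA,ADA} are compared with an ideal instantaneous filter, and not with an input that is optimal over time.

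Bounds on the loss due to locality are available in other settings. The loss decays exponentially with the radius for linear-quadratic control~\cite{Shin,ZM} and for networked online optimization~\cite{Lin}. The result closest to ours is that of Xu, Kar and Qu~\cite{XKQ}. Each node solves an MPC problem on a ball and applies its own component, a scheme we also adopt, and the regret decays exponentially in radius and horizon. That result has no state constraints, and assumes strongly convex state and input costs and a lower bound on controllability. Our problem has hard state constraints and no state cost, and it has the slow long-wavelength modes familiar from~\cite{Bam}. Li and Amo Alonso~\cite{LA} give conditions under which locality constraints leave the optimal MPC cost of a given system unchanged. We know of no earlier size-independent near-optimality guarantee for regional control under hard frequency limits.

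Several of our tools have precedents. Comparison with a slightly handicapped clairvoyant is known as resource augmentation~\cite{KP}. Stage costs that fade linearly along the horizon appear in~\cite{Sch}, and the use of a weighted quadratic potential in place of knowledge of the future resembles the drift-plus-penalty method~\cite{Neely}. We also adapt $L^q$ sector estimates~\cite{LP}, exponential weights~\cite{CT}, and hole filling~\cite{Wid}.

\emph{Statement of contribution:} We work with linearized networks that have uniformly bounded parameters, polynomial growth and an actuator near every bus, and with convex Lipschitz costs. We design a new double-layered regional controller that is Lipschitz and ensures frequency invariance and attractivity for any forecast. For bounded injections and accurate forecasts, Theorem~\ref{thm:main} bounds its cost by that of any bounded clairvoyant trajectory with frequency margin $\delta$, plus $\epsilon$ times the $L^1$ norm of that trajectory's input. The radius and horizon are polynomial in $1/(\epsilon\delta)$ and uniform over the class of networks. Under the same conditions on injections and forecasts, the state converges to the open-loop equilibrium whenever the injections settle at a balanced value with bounded equilibrium flows. The main design idea is to fade out the forecast, the safe band and the cost together at the end of the horizon, and to penalize the energy that remains. Theorem~\ref{thm:lower} shows that a polynomial radius and horizon are unavoidable, and that the exponent of $\delta$ in our horizon is optimal.

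\section{Preliminaries}

\emph{Notation:} We write $\|\cdot\|_q$ for the $q$-norm of a vector and the induced matrix norm. Norms $\|\cdot\|_{L^q}$ of vector signals are taken over time and components together. For scalar signals, $W$ is the Sobolev space with inner product $\langle u,v\rangle_W=\int(uv+\dot u\dot v)$. For $c>0$, $\sat(a;c)$ is the projection of $a$ onto $[-c,c]$, and $\dz(a;c)=a-\sat(a;c)$. Sums of intervals are Minkowski sums. Statements about inputs and derivatives hold almost everywhere.

\emph{Algebraic graph theory:} Let $\mathcal G=(\I,\mathcal E)$ be a finite connected undirected graph. We fix an orientation and let $D\in\mathbb R^{\mathcal E\times\I}$ be the incidence matrix. The ball of radius $r$ about $i$ in the hop distance is $\B(i,r)$. Given a positive diagonal matrix $Y_b$ of edge weights, $L=D^TY_bD$ is the Laplacian, and $L_\B$ is the Laplacian of the subgraph induced by $\B\subseteq\I$.

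\emph{Convex analysis:} For convex $g:\mathbb R\to\mathbb R$ and $\eta>0$, the Moreau envelope is $g^\eta(a)=\min_b\{g(b)+(a-b)^2/(2\eta)\}$. It is convex and has a $1/\eta$-Lipschitz derivative. If $\mu=(g^\eta)'(a)$, then $\mu$ is a subgradient of $g$ at $a-\eta\mu$, see~\cite{BC}.

\section{Problem statement}

\subsection{Power network model}

As in~\cite{ZC2}, the line flows $f$ and the frequency deviations $\omega$ obey
\begin{equation}\label{eq:dyn}
\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^Tf+p+\alpha .
\end{equation}
The diagonal matrices $M$, $E$ and $Y_b$ contain the inertias, dampings and susceptances. The injection $p$ is measurable and locally bounded, and the input $\alpha$ vanishes outside the set $\Iu$ of controlled buses. We write $x=(f,\omega)$ for the state, $A$ for the system matrix, and $y=D^Tf$ for the vector of net exports.

\begin{assumption}[Network class]\label{as:net}
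For an integer $\Gamma\ge1$, all inertias, dampings and susceptances lie in $[1/\Gamma,\Gamma]$, every ball satisfies $|\B(i,r)|\le\Gamma(1+r)^\Gamma$, and every bus is within $\Gamma$ hops of $\Iu$.
\end{assumption}

In particular, degrees are at most $\bar d=\Gamma2^\Gamma$. Fix tolerances $\epsilon,\delta\in(0,1]$. Each bus in a targeted set $\I^\omega\subseteq\Iu$ has a safe band $K_i=[\underline\omega_i,\overline\omega_i]$ with $[-\delta,\delta]\subseteq K_i\subseteq[-2,2]$. We give the other controlled buses the band $K_i=[-2,2]$, and we put $K_i^{a}=[\underline\omega_i+a,\overline\omega_i-a]$.

Each controlled bus has a convex, nonnegative, $1$-Lipschitz cost $c_i$ with $c_i(0)=0$. The cost of an input is
\[
J_t(\alpha)=\int_0^t\sum_{i\in\Iu}c_i(\alpha_i),\qquad J=J_\infty .
\]
For given $x(0)$ and $p$, we call an input $\alpha^*$ a \emph{$\delta$-benchmark} if it and its trajectory $x^*$ satisfy, at all times,
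\begin{equation}\label{eq:bench}
\|\alpha^*(t)\|_\infty\le1,\qquad\|x^*(t)\|_\infty\le1,\qquad\omega_i^*(t)\in K_i^\delta\quad\forall i\in\Iu .
\end{equation}
A benchmark may depend on the whole network and the whole future. The bounds are per bus and per line, so the total disturbance may grow with the network and may last forever. The unit constants are a normalization. For amplitudes bounded by $F$ and marginal costs bounded by $\Lambda$, replace $\delta$ by $\delta/F$ and $\epsilon$ by $\epsilon/\Lambda$.

\subsection{Control requirements}\label{sec:req}

We follow the six requirements of~\cite{ZC2} and make the last two quantitative.
\begin{enumerate}
\item \emph{Frequency invariance:} a targeted frequency that starts in its band stays there.
\item \emph{Frequency attractivity:} every targeted frequency lies in its band from some finite time on.
\item \emph{Convergence:} if $p$ is eventually constant and balanced, the state tends to the open-loop limit $(f_\infty,0)$.
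\item \emph{Lipschitz continuity:} both layers depend on the state in a Lipschitz manner.
\item \emph{Economic cooperation:} $J(\alpha)\le J(\alpha^*)+\epsilon\|\alpha^*\|_{L^1}$ for every $\delta$-benchmark $\alpha^*$.
\item \emph{Distributed nature:} bus $i$ uses only frequencies, incident flows and injections in $\B(i,r)$, with a finite forecast horizon. The radius and the horizon do not depend on the network within its class.
\end{enumerate}

\section{Size-independent estimates for the network dynamics}

Assumption~\ref{as:net} is in force in this section and the next. Fix $\gamma>0$ and put $\varsigma=\gamma/(8+4\gamma)<1/4$. Constants denoted by $C$, $\lesssim$ or $O(\cdot)$ depend only on $\Gamma$ and $\gamma$. The first result says that bounded flows have little effect on any frequency in the distant future, however many lines carry them.

\begin{lemma}[Sup-norm decay of the free response]\label{lem:decay}
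Every solution of $\dot x=Ax$ satisfies
\[
\|\omega(t)\|_\infty+\|\dot\omega(t)\|_\infty+\|y(t)\|_\infty\lesssim(1+t)^{-1/2+\varsigma}\|f(0)\|_\infty+(1+t)^{-1+\varsigma}\|\omega(0)\|_\infty .
\]
\end{lemma}

\begin{proof}
The Laplace transform of $\omega$ is $\Omega(z)=P(z)^{-1}(zM\omega(0)-D^Tf(0))$, where $P(z)=Mz^2+Ez+L$. Let $q=\Gamma/\varsigma$ and $\vartheta=\frac14\arcsin\frac1{2q}$. Consider the closed contour formed by
the two rays $\arg z=\pm(\pi/2+\vartheta)$, $|z|\le\rho_0$,
the vertical segments from their ends away from the real axis to the circle $|z|=\rho_1$,
and the left arc of that circle. Here $\rho_0<1/(4\Gamma^2)$ is a small constant and $\rho_1$ is a large one.

Let $z\neq0$ lie on the upper ray, the lower one being symmetric, and let $P(z)u=g+D^Th$. We claim that
\begin{equation}\label{eq:lq}
\|u\|_q\lesssim|z|^{-1}\|g\|_q+|z|^{-1/2}\|h\|_q .
\end{equation}
Put $v_l=|u_l|^{q-2}u_l$, and let $m_e$ be the larger modulus of $u$ at the two ends of line $e$. Then
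\[
\operatorname{Re}\big[(Du)_e\overline{(Dv)_e}\big]\ge\tfrac12m_e^{q-2}|(Du)_e|^2,\qquad|(Dv)_e|\le(q-1)m_e^{q-2}|(Du)_e| .
\]
Pairing $P(z)u$ with $v$ gives
\[
\sum_l(M_lz^2+E_lz)|u_l|^q+\sum_e[Y_b]_{ee}(Du)_e\overline{(Dv)_e}.
\]
The line terms have argument at most $\pi/2-4\vartheta$ in modulus. For small $\rho_0$ the bus terms have argument in $[\pi/2,\pi/2+2\vartheta]$. All terms thus lie in a sector of opening $\pi-2\vartheta$, so the modulus of their sum is at least $\sin\vartheta$ times the sum of their moduli. With $Z=\sum_em_e^{q-2}|(Du)_e|^2$, H\"older's inequality gives
\[
|z|\|u\|_q^q+Z\lesssim\|g\|_q\|u\|_q^{q-1}+Z^{1/2}\|h\|_q\|u\|_q^{q/2-1},
\]
and \eqref{eq:lq} follows. On each vertical segment the numbers $\operatorname{Im}(M_lz^2+E_lz)=(E_l+2M_l\operatorname{Re}z)\operatorname{Im}z$ have one sign and are bounded away from zero. Hence \eqref{eq:lq} holds there with $q$ replaced by $2$.

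Fix a bus $i$ and let $w_l=e^{-\kappa|z|\dist(i,l)}$. Give each line the weight of its positive end. Adjacent weights have ratio $1+O(\kappa|z|)$, so
\[
P(z)(wu)=wg+D^T(wh)+g',\qquad\|g'\|_q\lesssim\kappa|z|(\|wu\|_q+\|wh\|_q).
\]
For a small constant $\kappa$, applying \eqref{eq:lq} absorbs the term in $wu$. Polynomial growth gives $\|w\|_q\lesssim|z|^{-\Gamma/q}$. Since $|u_i|\le\|wu\|_q$, we obtain
\[
\|\Omega(z)\|_\infty\lesssim|z|^{-\varsigma}\|\omega(0)\|_\infty+|z|^{-1/2-\varsigma}\|f(0)\|_\infty
\]
on the rays. The same argument with $q=2$ covers the segments, where $|z|$ is of order one, and diagonal dominance covers the arc.

This bound shows that the rational function $\Omega$ has no pole at $0$. Any other pole has $|z|<\rho_1$ and is either real and negative or has $\operatorname{Re}z\le-1/(2\Gamma^2)$, so the contour encloses it. Therefore $\omega(t)=\frac1{2\pi\mathrm i}\oint e^{zt}\Omega(z)\,dz$. The bound on $\omega$ follows from $\int_0^{\rho_0}e^{-\rho t\sin\vartheta}\rho^{-a}d\rho\lesssim(1+t)^{a-1}$ for $a\in\{\varsigma,\frac12+\varsigma\}$. Differentiation in $t$ adds only the bounded factor $z$, and $y=-M\dot\omega-E\omega$.
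\end{proof}

Let $\xi$ and $y$ be the frequency and net export produced from rest by an input $u$ on $[0,2H]$, where $H\ge1$. Then
\begin{subequations}
\begin{align}
\|\xi\|_{L^1}+\|\dot\xi\|_{L^1}&\lesssim H^\varsigma\|u\|_{L^1},\label{eq:g1}\\
\|\xi\|_{L^\infty}+\|y\|_{L^\infty}&\lesssim H^\varsigma\min\big\{\|u\|_{L^\infty},\ \|\textstyle\int_0^\cdot u\|_{L^\infty}\big\}.\label{eq:ginf}
\end{align}
\end{subequations}
Indeed, by Lemma~\ref{lem:decay} the impulse responses of $\xi$ and $y$, and their derivatives, have $\infty$-norm $O((1+t)^{-1+\varsigma})$. This gives \eqref{eq:ginf}, after an integration by parts for the second bound. The impulse response of $\xi$ has transform $zP(z)^{-1}$ and so is symmetric. Its $1$-norm thus equals its $\infty$-norm, and likewise for its derivative, which gives \eqref{eq:g1}.

\begin{lemma}[Uniform stability of the uncontrolled buses]\label{lem:unc}
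Let $\B$ be $\I$ or a ball of radius at least $\Gamma$. Let $\N\subseteq\B\setminus\Iu$, and let $Q$ be the principal submatrix of $L_\B$ on $\N$. The matrix $A_\N$ of the system $M\dot\omega=-E\omega-y$, $\dot y=Q\omega$ on $\N$ satisfies
\[
\|e^{A_\N t}\|_2+\|e^{A_\N t}\|_\infty\le Ce^{-t/C}.
\]
\end{lemma}

\begin{proof}
Every bus of $\B$ is joined to a controlled bus by a path in $\B$ of length at most $2\Gamma$. (In a ball, first move up to $\Gamma$ hops towards the center.) Each line lies on boundedly many of these paths, so the Cauchy--Schwarz inequality along them gives $Q\succeq I/C$. For a small constant $\kappa$, the function
\[
\tfrac12\omega^TM\omega+\tfrac12y^TQ^{-1}y+\kappa\,\omega^TMQ^{-1}y
\]
is comparable to $\|(\omega,y)\|_2^2$. Its derivative is $-\omega^TE\omega+\kappa[\omega^TM\omega-(E\omega+y)^TQ^{-1}y]\le-\|(\omega,y)\|_2^2/C$. This proves the first bound.

In a row of $e^{A_\N t}$, the entries within distance $m$ have absolute sum $\lesssim(1+m)^{\Gamma/2}\|e^{A_\N t}\|_2$. The others have absolute sum at most $\sum_{n>m}(t\|A_\N\|_\infty)^n/n!\le e^{Ct-m}$. Taking $m=\lceil(C+1)t\rceil$ proves the second bound.
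\end{proof}

\section{Regional double-layered controller}

The input is $\alpha=\alpha_{MPC}+\alpha_{DF}$. The bottom layer samples the state at the times $t_j=jH$ and plans $2H$ time units ahead. The top layer keeps each controlled frequency near its plan. We take
\begin{equation}\label{eq:par}
\begin{gathered}
H\ge C_*(\epsilon\delta)^{-2-\gamma},\qquad r=\lceil H^2\rceil,\qquad\eta=H^{-1/2},\qquad k=16/\delta,\\
\nu=1/(2\Gamma^2\bar d),\qquad R=4/\nu,\qquad\tau=\delta/(48R).
\end{gathered}
\end{equation}
Then $\nu L\preceq E$. The constant $C_*=C_*(\Gamma,\gamma)$ is chosen last. Put $\beta=H^{-1/2+\varsigma}$. Since $\frac12-2\varsigma=\frac1{2+\gamma}$, a large $C_*$ ensures that
\begin{equation}\label{eq:small}
k\le H^{1/2-2\varsigma},\quad\text{and that }1/H,\ \ \beta/\delta,\ \ k\beta H^\varsigma/\epsilon\ \text{ are below any prescribed constant.}
\end{equation}

\subsection{Bottom layer design via MPC with a faded forecast}

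The terminal cost is the modified energy
\begin{equation}\label{eq:V}
V(x)=\tfrac12f^TY_b^{-1}f+\tfrac12\omega^T(M+\nu E)\omega+\nu\,\omega^Ty .
\end{equation}
Completing the square in $f$ leaves $\frac12\omega^T(M+\nu E-\nu^2L)\omega$, so $V$ is nonnegative and convex. Along \eqref{eq:dyn} with total injection $u=p+\alpha$, direct differentiation gives
\begin{equation}\label{eq:diss}
\dot V=(\omega+\nu\dot\omega)^Tu-\omega^T(E-\nu L)\omega-\nu\dot\omega^TM\dot\omega\le(\omega+\nu\dot\omega)^Tu .
\end{equation}

For the planning time $s\in[0,2H]$, let $X(s)=\min\{1,2-s/H\}$ and $\varphi(s)=\max\{0,1-s/\tau\}$. For $l\in\Iu$, define the stage cost
\[
g_l(s,a)=\begin{cases}c_l(a)+\frac25\epsilon|a|,&s<H,\\[2pt]
X(s)\,c_l(a/X(s))+\frac45\epsilon|a|,&H\le s<2H.\end{cases}
\]
It is convex and $2$-Lipschitz in $a$. Let $\mathcal W_l$ be the set of $w\in W$ such that
\begin{subequations}
\begin{align}
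w(s)&\in(1-\varphi(s))K_l^{\delta/4},&|\dot w(s)|&\le3/\tau,&&s\in[0,H],\label{eq:W1}\\
w(s)&\in X(s)K_l^\delta+(1+X(s))[-\tfrac\delta4,\tfrac\delta4],&|\dot w(s)|&\le R,&&s\in[H,2H].\label{eq:W2}
\end{align}
\end{subequations}
At time $t_j$, a bounded forecast $\hat p(s)$ of $p(t_j+s)$ is issued, the same for all regions. The problem of a region $\B$ has variables indexed by $\B$, with $\hat a_l=0$ for $l\notin\Iu$, and reads
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad&\sum_{l\in\B\cap\Iu}\Big(\int_0^{2H}g_l^\eta(s,\hat a_l)\,ds+\frac\eta2\|\hat\omega_l\|_W^2\Big)+kV_\B\\
\text{s.t.}\quad&M\dot{\hat\omega}=-E\hat\omega-\hat y+X\hat p+\hat a,\qquad\hat\omega(0)=\omega(t_j),\\
&\hat y=y(t_j)+L_\B\hat\theta,\qquad\hat\theta(s)=\textstyle\int_0^s\hat\omega,\\
&\hat\omega_l-\varphi\,\omega_l(t_j)\in\mathcal W_l\qquad\forall l\in\B\cap\Iu .
\end{aligned}
\end{equation}
Here
\[
V_\B=\big[\hat\theta^Ty(t_j)+\tfrac12\hat\theta^TL_\B\hat\theta+\tfrac12\hat\omega^T(M+\nu E)\hat\omega+\nu\,\hat\omega^T\hat y\big]_{s=2H}.
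\]
As in~\cite{ZC2}, the flows that leave $\B$ are frozen at their sampled values. The function $V_\B$ is convex for the same reason as $V$. For $\B=\I$ it equals $V$ at the predicted terminal state, up to a constant. We call a signal \emph{feasible at $l$} if it satisfies the constraint on $\hat\omega_l$ in the last line of \eqref{eq:mpc}.

To a solution we attach multipliers. Let $\mu_l=\partial_ag_l^\eta(s,\hat a_l)$ for $l\in\B\cap\Iu$, so that $|\mu_l|\le2$. Define $\pi$, $\lambda$ and the remaining $\mu_l$ by the linear terminal value problem
\begin{equation}\label{eq:adj}
\begin{gathered}
\pi=[(M+\nu E)\hat\omega+\nu\hat y](2H),\qquad\lambda(s)=k[\hat y+\nu L_\B\hat\omega](2H)+L_\B\int_s^{2H}\mu,\\
M_l\dot\mu_l=E_l\mu_l+\lambda_l,\qquad M_l\mu_l(2H)=-k\pi_l\qquad\forall l\in\B\setminus\Iu .
\end{gathered}
\end{equation}
In reversed time, $(\mu,\lambda)$ obeys on the uncontrolled buses the system of Lemma~\ref{lem:unc}, forced by the other $\mu_l$. For $\xi\in W$ with $\xi(0)=0$, let
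\begin{equation}\label{eq:D}
\DD_l[\xi]=\int_0^{2H}\big(\mu_l(M_l\dot\xi+E_l\xi)+\lambda_l\xi\big)ds+k\pi_l\xi(2H)+\eta_l\langle\hat\omega_l,\xi\rangle_W,
\end{equation}
where $\eta_l=\eta$ on $\Iu$ and $\eta_l=0$ elsewhere.

\begin{lemma}[Well-posedness and optimality condition]\label{lem:wp}
Problem \eqref{eq:mpc} has a unique solution for all data. Each $(\hat\omega_l,\hat a_l)\in W\times L^2$ is globally Lipschitz in the sampled state and in $\hat p\in L^2$. Moreover, $\DD_l=0$ for $l\notin\Iu$, and $\DD_l[w-\hat\omega_l]\ge0$ for $l\in\Iu$ and every $w$ feasible at $l$.
\end{lemma}

\begin{proof}
Use the signals $\hat\omega_l-\varphi\,\omega_l(t_j)$, $l\in\B\cap\Iu$, as decision variables. All other variables are bounded linear functions of these and of the data. The feasible set $\prod_l\mathcal W_l$ is closed and convex, contains $0$, and does not depend on the data. The objective is $\eta$-strongly convex, and its gradient is Lipschitz in the variables and the data. This gives existence, uniqueness and Lipschitz dependence.

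Integration by parts and \eqref{eq:adj} give $\DD_l=0$ for $l\notin\Iu$. A variation $\xi$ of $\hat\omega$ compatible with the dynamics changes $\hat a$ by $M\dot\xi+E\xi+L_\B\int_0^\cdot\xi$, which vanishes outside $\Iu$. By Fubini's theorem, the derivative of the objective in this direction is $\sum_{l\in\B}\DD_l[\xi_l]$. The last claim follows because the feasible set is a product.
\end{proof}

Each controlled bus $i$ solves \eqref{eq:mpc} with $\B=\B(i,r)$, and we mark that solution with the superscript $(i)$. The bus keeps its own component and applies
\begin{equation}\label{eq:bottom}
\bar a_i=\hat a_i^{(i)}-\eta\mu_i^{(i)},\qquad\alpha_{MPC,i}(t_j+s)=\bar a_i(s),\quad s\in[0,H).
\end{equation}
Thus $\mu_i^{(i)}$ is a subgradient of $g_i$ at $\bar a_i$.

\subsection{Top layer design through direct feedback}

For $i\in\Iu$ and $t=t_j+s\in[t_j,t_{j+1})$, let
\begin{equation}\label{eq:top}
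\begin{gathered}
\alpha_{DF,i}=\dz(v_i;M_i\delta/8),\\
v_i=E_i\omega_i+y_i-p_i-\alpha_{MPC,i}+M_i\big(\dot{\hat\omega}_i^{(i)}(s)+\hat\omega_i^{(i)}(s)-\omega_i\big).
\end{gathered}
\end{equation}
This is a barrier-type correction in the spirit of~\cite{ZC1}, applied to a tube around the plan. It uses only quantities at bus $i$. It is globally Lipschitz in $x$, so the closed loop has a unique solution.

\begin{lemma}[Safety for arbitrary forecasts]\label{lem:safe}
For $i\in\Iu$ and $s\in[0,H]$,
\[
\omega_i(t_j+s)\in\varphi(s)\,\omega_i(t_j)+(1-\varphi(s))K_i .
\]
\end{lemma}

\begin{proof}
The error $\zeta=\omega_i-\hat\omega_i^{(i)}$ starts at $0$ and satisfies $M_i(\dot\zeta+\zeta)=-\sat(v_i;M_i\delta/8)$. Hence $|\zeta(s)|\le\frac\delta8(1-e^{-s})\le\frac\delta8(1-\varphi(s))$. Now use \eqref{eq:W1}.
\end{proof}

\subsection{Agreement among regions}

The analysis of cost and convergence uses the following assumption, which we adopt in the next three lemmas.

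\begin{assumption}[Bounded injections and accurate forecasts]\label{as:p}
One has $\|p(t)\|_\infty\le1$ for all $t$, and every forecast satisfies $\|\hat p(s)-p(t_j+s)\|_\infty\le H^{-1/2}$ on $[0,2H]$.
\end{assumption}

Call $t_j$ \emph{regular} if $\omega_i(t_j)\in K_i$ for $i\in\Iu$ and $|\omega_l(t_j)|,|y_l(t_j)|\le C_0$ for $l\notin\Iu$. The uncontrolled buses are driven only by $p$ and by the controlled frequencies. By Lemmas~\ref{lem:unc} and~\ref{lem:safe}, we can therefore fix $C_0=C_0(\Gamma)$ with two properties. Every sampling time is regular if a $\delta$-benchmark exists, and all sufficiently late sampling times are regular for any initial state.

We have no such bound on the closed-loop flows, or on $y_i$ at controlled buses, and the proofs below use none. The superscript $c$ marks the solution of \eqref{eq:mpc} for $\B=\I$, which serves only in the analysis.

\begin{lemma}[Regional plans match the centralized plan]\label{lem:loc}
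At a regular time, for $i\in\Iu$ and $l\in\B(i,1)$,
\[
\|\hat\omega_l^{(i)}-\hat\omega_l^c\|_W+\|\mu_l^{(i)}-\mu_l^c\|_{L^2}\le H^{-10}.
\]
\end{lemma}

\begin{proof}
Let $\Delta$ denote the regional solution minus the centralized one on $\B(i,r)$. Put
\[
N_l=\|\Delta\omega_l\|_W^2+k^{-2}\|\Delta\mu_l\|_{L^2}^2,\qquad S_m=\sum_{l\in\B(i,m)}N_l .
\]
In both problems, controlled buses have $|\hat\omega_l|\le2$, $|\dot{\hat\omega}_l|\le5/\tau\lesssim k$ and $|\mu_l|\le2$. At uncontrolled buses, Lemma~\ref{lem:unc} gives $|\hat\omega_l|+|\dot{\hat\omega}_l|+|\hat y_l|\lesssim1$ and then, in reversed time, $|\mu_l|\lesssim k$. Hence $S_r\lesssim H^{2+2\Gamma}$.

Let $1\le m<r$. At buses of $\B(i,m)$ the two problems have the same rows of the Laplacian. Lemma~\ref{lem:wp} gives $(\DD_l^{(i)}-\DD_l^c)[\Delta\omega_l]\le0$. Substituting $M\Delta\dot\omega+E\Delta\omega=\Delta a-L\Delta\theta$, this becomes
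\begin{multline*}
\int\Delta\mu_l\Delta a_l+\eta_l\|\Delta\omega_l\|_W^2+\int\big[(L\Delta\mu)_l\Delta\theta_l-\Delta\mu_l(L\Delta\theta)_l\big]\\
+k\big[(L\Delta\theta+\nu L\Delta\omega)_l\Delta\theta_l+\Delta\pi_l\Delta\omega_l\big]_{s=2H}\le0 .
\end{multline*}
Sum over $l\in\B(i,m)$. The first term vanishes outside $\Iu$. On $\Iu$ it is at least $\eta\|\Delta\mu_l\|_{L^2}^2$, because $\partial_ag_l^\eta$ is nondecreasing and $1/\eta$-Lipschitz. In the third term, lines inside $\B(i,m)$ cancel. The fourth term sums to $2k$ times the nonnegative quadratic part of $V_{\B(i,m)}$, plus terms on the lines that leave $\B(i,m)$. Each such line $(l,l')$ contributes $O(kH(N_l+N_{l'}))$ in total, since
\[
\|\Delta\theta_l\|_{L^2}^2\le4H^2N_l,\qquad|\Delta\theta_l(2H)|^2\le2HN_l,\qquad|\Delta\omega_l(2H)|^2\le N_l .
\]
Therefore
\[
\eta\sum_{l\in\B(i,m)\cap\Iu}N_l\lesssim kH(S_{m+1}-S_{m-1}).
\]

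On $\N=\B(i,m)\setminus\Iu$, the pair $(\Delta\omega,\Delta y)$ starts at zero and is forced by $\Delta\omega$ on $\B(i,m+1)\setminus\N$. The $2$-norm bound of Lemma~\ref{lem:unc} controls its $L^2$ norm and its terminal value, and hence also $\Delta\dot\omega$. Applying the lemma again to $(\Delta\mu,\Delta\lambda)/k$ in reversed time, we obtain $\sum_{\N}N_l\lesssim\sum_{\B(i,m+1)\setminus\N}N_l$.

It follows that $S_{m-1}\le S_m\le Z(S_{m+1}-S_{m-1})$ with $Z=CkH/\eta\lesssim H^{2-2\varsigma}$. Thus $S_{m-1}\le\frac Z{Z+1}S_{m+1}$. Since $r\ge H^2$, iteration gives $S_1\lesssim H^{2+2\Gamma}\exp(-H^{2\varsigma}/C)$, which proves the claim for large $C_*$.
\end{proof}

For $i\notin\Iu$, let the superscript $(i)$ mean $c$. The \emph{faded response} to an input $a$ is the solution of \eqref{eq:dyn} on $s\in[0,2H]$ that starts at $x(t_j)$ and is driven by $X(s)p(t_j+s)+a(s)$. Let $\bar x$ be the faded response to the assembled plan $\bar a$ in \eqref{eq:bottom}. Put
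\[
\zeta_i=\bar\omega_i-\hat\omega_i^{(i)},\qquad G(a)=\sum_{i\in\Iu}\int_0^{2H}g_i(s,a_i)\,ds .
\]

\begin{lemma}[The assembled plan is accurate and nearly optimal]\label{lem:ass}
Let $t_j$ be regular.
\begin{enumerate}
\item One has $|\zeta_i|+|\dot\zeta_i|\lesssim\beta$ for all $i$. On $[t_j,t_{j+1}]$, $\alpha_{DF}=0$ and the state coincides with $\bar x$.
\item Let $a^\circ$ be a bounded input with faded response $x^\circ$. If $\omega_i^\circ-\zeta_i$ is feasible at $i$ for every $i\in\Iu$, then
\[
G(\bar a)+kV(\bar x(2H))\le G(a^\circ)+kV(x^\circ(2H))+\tfrac\epsilon{10}\|\bar a-a^\circ\|_{L^1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference between $\bar x$ and the centralized prediction is the response from rest to two inputs. The first consists of the faded forecast error and the terms $-\eta\mu_i^{(i)}$, $i\in\Iu$, and is at most $3\eta$ in modulus. The second has components $\hat a_i^{(i)}-\hat a_i^c$, whose primitives are $O(H^{-8})$ by Lemma~\ref{lem:loc}. By \eqref{eq:ginf} and Lemma~\ref{lem:loc},
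\begin{equation}\label{eq:close}
|\bar\omega_l-\hat\omega_l^{(i)}|+|\bar y_i-\hat y_i^{(i)}|\lesssim\beta\qquad\forall i\in\I,\ l\in\B(i,1).
\end{equation}
The equation of bus $i$ then bounds $\dot\zeta_i$. Along $\bar x$ one has $v_i=-M_i(\dot\zeta_i+\zeta_i)$, which lies in the dead zone of \eqref{eq:top} by \eqref{eq:small}. So $\bar x$ is the unique closed-loop solution on $[t_j,t_{j+1}]$.

(ii) Let $\xi=\bar\omega-\omega^\circ$ and $\bar\mu_i=\mu_i^{(i)}$. By convexity,
\begin{align*}
&G(\bar a)-G(a^\circ)+kV(\bar x(2H))-kV(x^\circ(2H))\\
&\qquad\le\int\bar\mu^T(\bar a-a^\circ)+k\big[\nabla V(\bar x)^T(\bar x-x^\circ)\big](2H)=\sum_{i\in\I}\bar\DD_i[\xi_i].
\end{align*}
Here $\bar\DD_i$ is \eqref{eq:D} without its last term, with $\mu=\bar\mu$ and with $\pi,\lambda$ computed from $(\bar\omega,\bar y,\bar\mu,L)$ by the first line of \eqref{eq:adj}.

By \eqref{eq:close} and Lemma~\ref{lem:loc}, the coefficients $\lambda_i$ and $k\pi_i$ in $\bar\DD_i$ differ from those in $\DD_i^{(i)}$ by $O(k\beta)$. The coefficients of the omitted term are $O(k\eta)$. Next, $\DD_i^{(i)}[\xi_i]\le0$ by Lemma~\ref{lem:wp}, since $\hat\omega_i^{(i)}-\xi_i=\omega_i^\circ-\zeta_i$ is feasible at every controlled $i$. Hence \eqref{eq:g1} gives
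\[
\sum_i\bar\DD_i[\xi_i]\le Ck\beta(\|\xi\|_{L^1}+\|\dot\xi\|_{L^1})\lesssim k\beta H^\varsigma\|\bar a-a^\circ\|_{L^1},
\]
and \eqref{eq:small} completes the proof.
\end{proof}

\subsection{Closed-loop cost, safety, and convergence analysis}

We now use absolute time, and write $\bar a^j,\bar x^j,\zeta^j$ for the signals formed at $t_j$. For $j\ge-1$, let
\[
X_j(t)=\min\{1,\max\{0,(t_{j+2}-t)/H\}\}.
\]
For $j\ge0$, the difference $\chi_j=X_j-X_{j-1}$ is the hat function on $[t_j,t_{j+2}]$.

Let $(x^*,\alpha^*)$ satisfy \eqref{eq:dyn} and \eqref{eq:bench}. For $t\le t_{j+2}$, define its faded version
\[
z^j(t)=X_j(t)x^*(t)+\frac1H\int_{t_{j+1}}^{\max\{t,t_{j+1}\}}e^{A(t-t')}x^*(t')\,dt' .
\]
Differentiation shows that $z^j$ solves \eqref{eq:dyn} with total injection $X_j(p+\alpha^*)$. By Lemma~\ref{lem:decay}, its frequency and net export satisfy, at every bus,
\begin{equation}\label{eq:fade}
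\omega[z^j]=X_j\omega^*+O(\beta),\qquad y[z^j]=X_jy^*+O(\beta).
\end{equation}
By \eqref{eq:dyn}, its frequencies change at a rate of at most $\Gamma(2\Gamma+\bar d+3)\le R/2$.

The following potential records the cost that the plan has deferred and the energy of its mismatch with the faded benchmark:
\[
\Pi_j=\int_{t_{j+1}}^{t_{j+2}}\sum_{i\in\Iu}\Big(X_jc_i(\bar a_i^j/X_j)+\tfrac35\epsilon|\bar a_i^j|\Big)dt+kV\big((\bar x^j-z^j)(t_{j+2})\big)\ge0 .
\]
When $x^*(0)=x(0)$, we set $\bar x^{-1}=z^{-1}$ and $\bar a^{-1}=X_{-1}\alpha^*$.

\begin{lemma}[One-step cost inequality]\label{lem:step}
Let $(x^*,\alpha^*)$ satisfy \eqref{eq:dyn} and \eqref{eq:bench} for $t\ge t_j$. Suppose that $j\ge1$ and $t_{j-1},t_j$ are regular, or that $j=0$ and $x^*(0)=x(0)$. Then
\begin{equation}\label{eq:step}
\int_{t_j}^{t_{j+1}}\sum_{i\in\Iu}\big(c_i(\alpha_i)+\tfrac\epsilon5|\alpha_i|\big)+\Pi_j\le\Pi_{j-1}+\int\chi_j\sum_{i\in\Iu}\big(c_i(\alpha_i^*)+\epsilon|\alpha_i^*|\big).
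\end{equation}
\end{lemma}

\begin{proof}
We have $\bar x^{j-1}(t_j)=x(t_j)$, and for $i\in\Iu$ and $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{eq:prev}
\bar\omega_i^{j-1}\in X_{j-1}K_i^\delta+(1+X_{j-1})[-\tfrac\delta4,\tfrac\delta4]+O(\beta),\qquad|\dot{\bar\omega}_i^{j-1}|\le R+1 .
\end{equation}
For $j\ge1$ this follows from \eqref{eq:W2} and Lemma~\ref{lem:ass}(i) at $t_{j-1}$, and for $j=0$ from \eqref{eq:fade}. The constants do not depend on $j$.

\emph{Construction of a candidate.} Let $x^\circ=z^j+d$, where $d=\bar x^{j-1}-z^{j-1}$ on $[t_j,t_{j+1}]$. Write $e=\omega[d]$. On $[t_{j+1},t_{j+2}]$, continue $d$ as the solution of \eqref{eq:dyn} with $p=0$ and the feedback
\[
u_i=\dz\big((E_i-M_i/\nu)e_i+y_i[d];\ M_i\delta/(8\nu)\big),\qquad i\in\Iu .
\]
On that interval, $|e_i+\nu\dot e_i|\le\delta/8$ and $(e_i+\nu\dot e_i)u_i=-\delta|u_i|/8$ for $i\in\Iu$. By \eqref{eq:diss} and $k=16/\delta$,
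\begin{equation}\label{eq:pay}
kV(d(t_{j+2}))+2\|u\|_{L^1}\le kV(d(t_{j+1})).
\end{equation}
The trajectory $x^\circ$ starts at $x(t_j)$ and is the faded response to
\[
a^\circ=\begin{cases}\chi_j\alpha^*+\bar a^{j-1}&\text{on }[t_j,t_{j+1}),\\ \chi_j\alpha^*+u&\text{on }[t_{j+1},t_{j+2}].\end{cases}
\]

\emph{Feasibility.} Fix $i\in\Iu$ and let $w=\omega_i^\circ-\zeta_i^j-\varphi\,\omega_i(t_j)$, with $\varphi$ evaluated at $s=t-t_j$. We check that $w\in\mathcal W_i$.

On the first half, \eqref{eq:fade} and \eqref{eq:prev} give
\[
\omega_i^\circ=\bar\omega_i^{j-1}+(1-X_{j-1})\omega_i^*+O(\beta)\in K_i^{\delta/2}+O(\beta),\qquad|\dot\omega_i^\circ|\le3R .
\]
Also $|\zeta_i^j|\lesssim\beta\min\{1,s\}\le\beta(1-\varphi)$. For $s>0$ we thus have
\[
\frac w{1-\varphi}=\omega_i^\circ+\frac{\varphi\,(\omega_i^\circ-\omega_i^\circ(t_j))}{1-\varphi}+O(\beta).
\]
The middle term is at most $3R\tau=\delta/16$ in modulus, so the sum lies in $K_i^{\delta/4}$. Moreover $|\dot w|\le3R+2/\tau+O(\beta)\le3/\tau$. This proves \eqref{eq:W1}.

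On the second half, $w=X_j\omega_i^*+e_i+O(\beta)$. By \eqref{eq:fade} and \eqref{eq:prev}, $|e_i(t_{j+1})|\le\delta/4+O(\beta)$. Hence
\[
|e_i(t)|\le\tfrac\delta8\big(1+e^{-(t-t_{j+1})/\nu}\big)+O(\beta)\le\tfrac\delta8(1+X_j(t))+O(\beta),
\]
where we used convexity of the exponential and $e^{-H/\nu}=O(\beta)$. In particular $|\dot e_i|\le1/\nu=R/4$, so $|\dot w|\le3R/4+O(\beta)$. This proves \eqref{eq:W2}.

\emph{Comparison.} Lemma~\ref{lem:ass}(ii) now applies to $a^\circ$. Since $V$ is quadratic, at time $t_{j+2}$
\[
V(\bar x^j)-V(x^\circ)=V(\bar x^j-z^j)-V(d)+\nabla V(z^j)^T(\bar x^j-x^\circ).
\]
With $\xi=\bar\omega^j-\omega^\circ$, the last term equals
\[
\big(y[z^j]+\nu L\omega[z^j]\big)^T\int_{t_j}^{t_{j+2}}\xi+\big((M+\nu E)\omega[z^j]+\nu y[z^j]\big)^T\xi(t_{j+2}).
\]
Both coefficient vectors are $O(\beta)$ in the $\infty$-norm, by \eqref{eq:fade} and $X_j(t_{j+2})=0$. By \eqref{eq:g1} and \eqref{eq:small}, $k$ times this term is at most $\frac\epsilon{10}\|\bar a^j-a^\circ\|_{L^1}$ in modulus. Consequently,
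\begin{equation}\label{eq:cmp}
G(\bar a^j)-\tfrac\epsilon5\|\bar a^j\|_{L^1}+kV\big((\bar x^j-z^j)(t_{j+2})\big)\le G(a^\circ)+\tfrac\epsilon5\|a^\circ\|_{L^1}+kV(d(t_{j+2})).
\end{equation}
Because $\alpha=\bar a^j$ on $[t_j,t_{j+1})$, the left sides of \eqref{eq:cmp} and \eqref{eq:step} are equal.

It remains to bound the right side. On the first half, $X_{j-1}+\chi_j=1$, and convexity gives
\[
c_i(a_i^\circ)+\tfrac35\epsilon|a_i^\circ|\le X_{j-1}c_i(\bar a_i^{j-1}/X_{j-1})+\tfrac35\epsilon|\bar a_i^{j-1}|+\chi_j\big(c_i(\alpha_i^*)+\epsilon|\alpha_i^*|\big).
\]
On the second half, $X_j=\chi_j$, and the Lipschitz bound gives
\[
X_jc_i(a_i^\circ/X_j)+\epsilon|a_i^\circ|\le\chi_j\big(c_i(\alpha_i^*)+\epsilon|\alpha_i^*|\big)+2|u_i| .
\]
Integrating these inequalities and using \eqref{eq:pay} yields \eqref{eq:step}.
\end{proof}

\begin{theorem}[Regional double-layered control with size-independent near-optimality]\label{thm:main}
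For every $\Gamma$ and $\gamma>0$ there is a constant $C_*$ with the following property. Let $\epsilon,\delta\in(0,1]$, let the network satisfy Assumption~\ref{as:net}, and let $[-\delta,\delta]\subseteq K_i\subseteq[-2,2]$. Let the costs be convex, nonnegative and $1$-Lipschitz, with $c_i(0)=0$. Consider system \eqref{eq:dyn} under the controller \eqref{eq:mpc}, \eqref{eq:bottom}, \eqref{eq:top} with parameters \eqref{eq:par}.
\begin{enumerate}
\item[(a)] For every initial state and all forecasts, requirements (i), (ii), (iv) and (vi) of Section~\ref{sec:req} hold, with horizon $2H$ and radius $\lceil H^2\rceil$. In (iv), the output of the bottom layer is measured in $L^2$ over a sampling period.
\item[(b)] Under Assumption~\ref{as:p}, for every $\delta$-benchmark $\alpha^*$ and every $t\ge0$,
\begin{equation}\label{eq:main}
J_t(\alpha)\le J_{t+2H}(\alpha^*)+\epsilon\int_0^{t+2H}\|\alpha^*\|_1 .
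\end{equation}
In particular, requirement (v) holds. Whenever a $\delta$-benchmark exists, $\alpha_{DF}\equiv0$.
\item[(c)] Under Assumption~\ref{as:p}, let $p$ be eventually constant and balanced. From every initial state whose open-loop limit has $\|f_\infty\|_\infty\le1$, one has $\|\alpha\|_{L^1}<\infty$ and $x(t)\to(f_\infty,0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:safe} gives invariance and shows that $\omega_i(t)\in K_i$ for $t\ge\tau$. Lipschitz continuity follows from Lemma~\ref{lem:wp}, \eqref{eq:bottom} and \eqref{eq:top}. Requirement (vi) holds by construction.

(b) All sampling times are regular, so $\alpha_{DF}\equiv0$ by Lemma~\ref{lem:ass}(i). By definition, $\Pi_{-1}\le\int_0^HX_{-1}\sum_i(c_i(\alpha_i^*)+\epsilon|\alpha_i^*|)$. Sum \eqref{eq:step} over $0\le j\le m=\lfloor t/H\rfloor$. The weights add up to $X_{-1}+\sum_{j=0}^m\chi_j=X_m$, which is at most $1$ and vanishes after $t+2H$. Since $\Pi_m\ge0$, this proves \eqref{eq:main}.

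(c) For large times, the pair $x^*\equiv(f_\infty,0)$, $\alpha^*\equiv0$ satisfies \eqref{eq:dyn} and \eqref{eq:bench}, and all late sampling times are regular. Summing \eqref{eq:step} from a large index gives $\|\alpha\|_{L^1}<\infty$. The error $x-(f_\infty,0)$ stays in the invariant subspace $\operatorname{range}(Y_bD)\times\mathbb R^{\I}$. On this subspace $A$ is Hurwitz, by LaSalle's principle applied to $f^TY_b^{-1}f+\omega^TM\omega$. The state of a Hurwitz system with an integrable input tends to zero.
\end{proof}

\begin{corollary}[Competitive ratio and quadratic effort]\label{cor}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{as:p} hold and let $\alpha^*$ be any $\delta$-benchmark.
\begin{enumerate}
\item If $c_i(a)\ge c_0|a|$ for all $i$ and $a$, with $c_0>0$, then $J(\alpha)\le(1+\epsilon/c_0)J(\alpha^*)$.
\item If in addition the uncontrolled trajectory has $\|x(t)\|_\infty\le1$ for all $t$, then the controller designed for margin $\delta/2$ and $\epsilon=c_0\delta/2$ achieves $J(\alpha)\le J(\alpha^*)$.
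\item Let $c_i(a)=w_ia^2$ for $|a|\le1$, with $0\le w_i\le\frac12$, continued with slope $1$ in $|a|$. Then
\[
\int_0^\infty\sum_i\big(w_i\min\{\alpha_i^2,1\}+\max\{|\alpha_i|-1,0\}\big)\le\int_0^\infty\sum_i\big(w_i(\alpha_i^*)^2+\epsilon|\alpha_i^*|\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (iii) are instances of \eqref{eq:main}. For (ii), the trajectory of $(1-\delta/2)\alpha^*$ is a convex combination of $x^*$ and the uncontrolled trajectory. This input is therefore a $\delta/2$-benchmark, and it costs at most $(1-\delta/2)J(\alpha^*)$. Apply (i) to it.
\end{proof}

\begin{remark}[Scope of the guarantee]
The benchmark keeps a margin and respects bounds on flows and inputs, whereas the controller is only shown to enforce the frequency limits. The bounded slope of the costs is used to pay for $u$ through \eqref{eq:pay}. Quadratic effort is thus covered up to the rating, as in Corollary~\ref{cor}(iii), and we make no claim for costs that remain quadratic beyond it. Unlike in~\cite{ZC2}, our convergence proof needs accurate forecasts, and the input need not be continuous in time. The constants are conservative, and \eqref{eq:par} is not meant as a tuning rule.
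\end{remark}

\section{Limits of regional coordination}

We next show that the radius and the horizon must grow polynomially as the margin shrinks. A controller has \emph{radius} $r$ and \emph{preview} $h$ if each $\alpha_i(t)$ is a deterministic function of the frequencies and incident flows in $\B(i,r)$ on $[0,t]$ and of the exact injections in $\B(i,r)$ on $[0,t+h]$. Either parameter may be infinite. The controller may know the entire network model, and may use the grid itself to send signals. We require only that closed-loop solutions be unique on every interval.

\begin{theorem}[Polynomial radius and horizon are necessary]\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ such that, for every $\delta\in(0,\epsilon_0]$, some path network with $\Gamma=32$, $\I^\omega=\Iu=\I$ and convex $1$-Lipschitz costs has the following property. Suppose that a controller meets requirements (i) and (v), with $\epsilon=\epsilon_0$, for $x(0)=0$ and every injection with $\|p\|_{L^\infty}\le1$. Then its radius is at least $\epsilon_0/\delta$ and its preview is at least $\epsilon_0/\delta^2$.
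\end{theorem}

\begin{proof}
All constants in this proof are absolute. Take a path with a large number $n$ of buses, $M_i=E_i=1$, susceptances $1/32$ and bands $[-\frac14,\frac14]$. Let $a=a_0/n$, with a small constant $a_0$. Every bus has the cost $c(u)=u^2/(2a)$ for $|u|\le a$ and $c(u)=|u|-a/2$ otherwise.

The Laplacian has eigenvalues $\lambda_m=\frac18\sin^2\frac{\pi m}{2n}$ and eigenvectors $(\cos\frac{\pi m(i-1/2)}n)_i$, for $0\le m<n$. Let $\psi$ be the eigenvector with $m=1$, and let $T=1/\lambda_1$, which is of order $n^2$. Let $h_m$ solve $\ddot h_m+\dot h_m+\lambda_mh_m=0$ with $h_m(0)=0$ and $\dot h_m(0)=1$, and extend it by zero to negative times. It is both the impulse response of the angle $\theta=\int\omega$ and the step response of the frequency in mode $m$. Since $\lambda_m\le1/8$, the explicit formula gives
\[
0\le h_m(t)\le\sqrt2e^{-\lambda_mt},\qquad|\dot h_m|\le1,\qquad\|\dot h_m\|_{L^1}\le2\sqrt2 .
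\]

\emph{An event that rewards early action.} Define
\[
\mu(t)=\tfrac13\big(h_0(3T-t)-h_0(2T-t)\big)\ones+\tfrac13\big(h_1(3T-t)-h_1(2T-t)\big)\psi .
\]
Then $\|\mu\|_{L^\infty}\le1$, and the angle response $\theta^\alpha$ from rest to any input $\alpha$ satisfies
\begin{equation}\label{eq:dual}
\int_0^\infty\mu^T\alpha=\tfrac13(\ones+\psi)^T\big(\theta^\alpha(3T)-\theta^\alpha(2T)\big).
\end{equation}
As $n\to\infty$, $h_1(sT)\to e^{-s}$ uniformly for $s\in[1,3]$. Hence $\int_0^T\|\mu\|_2^2\ge\kappa nT$ for a constant $\kappa>0$.

Let $\alpha^*=-a\mu$ and $\theta^*=\theta^{\alpha^*}$. The coefficients of $\theta^*$ along $\ones$ and $\psi$ are $O(aT)$, and their first two derivatives are $O(a)$. Choose a smooth cutoff $\sigma$ equal to $0$ before $3T/2$ and to $1$ after $7T/4$, with $\dot\sigma=O(T^{-1})$ and $\ddot\sigma=O(T^{-2})$. Let $b(t)$ equal $\frac14-\delta$ on $[2T,3T]$, vanish outside $[2T-1,3T+1]$, and be linear in between. Define $p$ by requiring the uncontrolled angle to be $\ones\int_0^tb-\sigma\theta^*$.

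Then $p=(\dot b+b)\ones+O(a)$, and $p=0$ before $3T/2$. Under $\alpha^*$, the flows are $O(aT/n)=O(a_0)$. The frequency is $O(a)$ before $7T/4$ and equals $b\ones$ afterwards. So $\|p\|_{L^\infty}\le1$ and $\alpha^*$ is a $\delta$-benchmark for small $a_0$.

\emph{A limited controller cannot act early.} By requirement (v), the controller applies zero input whenever zero is a $\delta$-benchmark. If its preview is at most $T/2$, it cannot distinguish $p$ from the zero injection before time $T$. Hence $\alpha=0$ on $[0,T]$.

Suppose instead that its radius is $r\le\kappa'n$, for a small constant $\kappa'$. For each bus $i$, form $p^{[i]}$ from $p$ by subtracting $C_1a$ at every bus outside $\B(i,r)$ during $[T,3T+1]$. Write this change as a uniform negative step plus a positive step on the ball. The normalized eigenvectors have entries of modulus at most $\sqrt{2/n}$. So for $t\in[3T/2,3T+1]$, every uncontrolled frequency changes by
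\[
C_1a\Big(-h_0(t-T)+O\Big(\frac{2r+1}n\sum_me^{-\lambda_mT/2}\Big)\Big)\le-\frac{C_1a}2 .
\]
Here the sum is bounded because $\lambda_mT\gtrsim m^2$. For a large constant $C_1$, this outweighs the $O(a)$ derivative of $\sigma\theta^*$. The uncontrolled frequencies under $p^{[i]}$ are then at most $\frac14-\delta$ on the support of $b$.

At all times, the changes in $\omega$ and $y$ have $2$-norm $O(C_1a\sqrt n)$, by the modal bounds. Flows on a path are partial sums of $y$, so they change by $O(C_1a_0)$. Choosing $a_0$ small after $C_1$, we find that $\|p^{[i]}\|_{L^\infty}\le1$ and that zero is a $\delta$-benchmark for $p^{[i]}$.

Under $p^{[i]}$ the controller is therefore idle, and the state vanishes on $[0,T]$. But $p^{[i]}=p$ on $\B(i,r)$ at all times. So under $p$, bus $i$ also applies zero input along the zero state on $[0,T]$. This holds for every $i$, and uniqueness again gives $\alpha=0$ on $[0,T]$.

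\emph{The cost of waiting.} Invariance gives $\omega_i\le\omega_i^*+\delta$ on $[2T,3T]$. Since $\ones+\psi\ge0$, \eqref{eq:dual} yields $\int\mu^T\alpha\le-a\|\mu\|_{L^2}^2+\delta nT/3$. Integrate the inequality $c(\alpha_i)\ge-\mu_i\alpha_i-a\mu_i^2/2$ over $t\ge T$. Using $\alpha=0$ on $[0,T]$ and $J(\alpha^*)=\frac a2\|\mu\|_{L^2}^2$, we get
\[
J(\alpha)\ge J(\alpha^*)+\frac a2\int_0^T\|\mu\|_2^2-\frac{\delta nT}3 .
\]
Now take $n=\lfloor\kappa a_0/(2\delta)\rfloor$, so that $\delta\le\kappa a/2$. The excess cost is then at least $\kappa anT/3$, while $\|\alpha^*\|_{L^1}\le3anT$. For $\epsilon_0<\kappa/9$ this contradicts requirement (v). Thus the preview exceeds $T/2$ and the radius exceeds $\kappa'n$. The claim follows for sufficiently small $\epsilon_0$.
\end{proof}

\begin{remark}[Sharpness]
Fix $\Gamma\ge32$ and $\epsilon\le\epsilon_0$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the least horizon that suffices for the whole class is $\delta^{-2+o(1)}$ as $\delta\to0$. The same is true for centralized controllers, so regional operation does not change this exponent. The least radius lies between the orders $\delta^{-1}$ and $\delta^{-4-o(1)}$. No finite horizon or radius suffices for the whole class if the margin is dropped.
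\end{remark}

\section{Conclusions}

We have shown that regions and forecasts of fixed size suffice to enforce frequency limits at nearly the cost of any bounded clairvoyant trajectory that keeps a small margin. The result covers linearized networks of polynomial growth with bounded parameters and nearby actuators, under convex Lipschitz costs, bounded injections and accurate forecasts. The required radius and horizon are polynomial in the inverse margin, and we have determined the exponent for the horizon. Open problems include the exact exponent for the radius, costs with unbounded slope, the enforcement of line and actuator limits by the controller itself, and the nonlinear swing dynamics.

\end{document}
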